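# SHARP GLOBAL CONVERGENCE RATES OF THE MODIFIED BROYDEN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu and Tian proved that their modified Broyden algorithms with exact line search drive the gradient to zero without a convexity assumption. This paper determines how slow that convergence can be. In two variables, for every deterministic choice of the parameters, the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$ is of order $\varepsilon^{-4}$ when the gradient is Lipschitz. If the Hessian is also Lipschitz, the order remains $\varepsilon^{-4}$ when the line search takes the global minimizer, and becomes $\varepsilon^{-3}$ when it takes the first local minimizer. For scalar parameter matrices and level sets of diameter at most $\varepsilon^{-5}$, these orders hold in every fixed dimension $n\ge2$, the last one up to a logarithm. Finally, take $n\ge5$, constant scalar parameter matrices and the first local minimizer. Then a nonincreasing sequence is, up to a constant factor, a lower bound for the gradient norms on some function with Lipschitz gradient and bounded level sets if and only if its fourth powers are summable.

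## 1. Introduction

The Broyden algorithms are standard methods for the problem

$$\min\{f(x);\ x\in R^n\}. \tag{1.1}$$

For convex $f$ their convergence was studied by Powell (1976) and by Byrd, Nocedal and Yuan (1987), and Ding, Jin, Yang and Zhou (2026) give a sharp gradient bound for the BFGS algorithm. Without convexity they can fail, as Powell (1984), Dai (2002) and Mascarenhas (2004, 2014) showed. Diao (2026) gives a planar example, bounded below but with unbounded level sets, in which they fail although each line search takes the first local minimizer.

Pu and Tian (1994) prevent this failure by a rank one correction. Let $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $H_k=B_k^{-1}$ and $\tilde H_k=\tilde B_k^{-1}$. Starting from $x_1$ and a positive definite $B_1$, their modified Broyden algorithms are

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.2}$$

$$\tilde B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)z_kz_k^T, \tag{1.3}$$

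$$H_{k+1}=\tilde H_{k+1}+\frac{\|Q_{k+1}\tilde H_{k+1}g_{k+1}\|}{g_{k+1}^TR_{k+1}g_{k+1}}\,R_{k+1}g_{k+1}g_{k+1}^TR_{k+1}. \tag{1.4}$$

Here $z_k=y_k/y_k^Ts_k-B_ks_k/s_k^TB_ks_k$, and the symmetric matrices $Q_k,R_k$ have eigenvalues in $[q,r]$, $q>0$. We allow $\phi_k\in[0,1]$ to vary with $k$. The line search is exact in one of two senses:

- **(F)** $\alpha_k$ is the first local minimizer of $f(x_k+\alpha d_k)$, $\alpha>0$;
- **(G)** $\alpha_k$ is a global minimizer of $f(x_k+\alpha d_k)$, $\alpha>0$.

Pu and Tian prove $g_k\to0$ when the gradient is Lipschitz and the level sets are bounded. Their estimates also give $\sum\|g_k\|^4<\infty$. Thus $N(\varepsilon)=O(\varepsilon^{-4})$, where $N(\varepsilon)$ is the largest $N$ such that $\|g_k\|\ge\varepsilon$ for all $k\le N$. Steepest descent needs only $O(\varepsilon^{-2})$ iterations. Since their proof uses nothing about (1.3) except positive definiteness, one may ask whether the quasi-Newton structure gives a better rate. We know of no earlier lower bound or better upper bound for these algorithms on nonconvex functions.

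For $0\le\nu\le1$, let $\mathcal F_\nu(L,\Delta)$ be the class of problems $(f,x_1)$ such that:

1. The gradient is Lipschitz with constant $L$.
2. The level sets are bounded and $f(x_1)-\min f\le\Delta$.
3. If $\nu>0$, then $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$.

Put

$$\rho=\frac{2(2+\nu)}{1+\nu}\in[3,4]. \tag{1.5}$$

We prove that, for $n=2$ and any deterministic rule for $Q_k,R_k,\phi_k$, the worst value of $N(\varepsilon)$ on this class has order $\varepsilon^{-\rho}$ under (F) and $\varepsilon^{-4}$ under (G). The first order is the square of the optimal order for second-order methods (Cartis, Gould and Toint (2017)).

Section 2 gives the upper bound in the plane, and Section 3 gives one in any dimension for scalar $R_k$. Section 4 contains the lower bounds. Sections 5 and 6 show that $\sum\|g_k\|^4<\infty$ cannot be improved even for a single function, when $n\ge5$, the search is (F), and $Q_k,R_k$ are constant and scalar. Section 7 is a short discussion.

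Our examples prescribe the iterates first and interpolate afterwards, like the counterexamples above and those of Cartis, Gould and Toint (2010). The closest construction to Section 4 is Diao's zigzag for the unmodified algorithms. We use a feedback version that withstands arbitrary small changes of the directions. Section 3 combines Powell's (1976) trace and determinant argument with the invariance behind Dixon's (1972) theorem. Section 6 uses Whitney's extension theorem, as Mascarenhas (2014) does, and the idea of Whitney (1935) that a function can vary along a fractal arc of critical points.

Write $\tilde d_k=-\tilde H_kg_k$. Exact line search, the equation $\tilde H_{k+1}y_k=s_k$ and (1.4) give

$$g_{k+1}^Ts_k=0,\qquad y_k^T\tilde d_{k+1}=0,\qquad d_{k+1}=\tilde d_{k+1}-\|Q_{k+1}\tilde d_{k+1}\|R_{k+1}g_{k+1}. \tag{1.6}$$

We also write

$$\hat s_k=s_k/\|s_k\|,\quad \lambda_k=-g_k^T\hat s_k,\quad \sigma_k=y_k^Ts_k=\lambda_k\|s_k\|,\quad \delta_k=f(x_k)-f(x_{k+1}).$$

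The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In Sections 2–4 the constants depend only on $n,L,\Delta,\nu,q,r,H_1$, and $0<\varepsilon\le1/2$.

## 2. Several Estimates and the Upper Bound in the Plane

Throughout this section the problem belongs to $\mathcal F_\nu(L,\Delta)$, so that $\|g_k\|^2\le2L\Delta$. The first lemma is contained in the argument of Pu and Tian.

**Lemma 2.1.** *Under (F) or (G), $\lambda_k\ge c\|g_k\|^2$ and $\sum\|g_k\|^4\le C$. Hence $N(\varepsilon)\le C\varepsilon^{-4}$.*

*Proof.* For $k\ge2$, (1.6) gives $-g_k^Td_k\ge q^2\|\tilde d_k\|\|g_k\|^2$ and $\|d_k\|\le(1+r^2\|g_k\|)\|\tilde d_k\|$. Also $\lambda_1\ge c\|g_1\|$. This proves the first inequality. The second follows from $\delta_k\ge\lambda_k^2/(2L)$ and $\sum\delta_k\le\Delta$. ∎

**Lemma 2.2.** *Under (F),*

$$\delta_k\ge c\min\{\sigma_k,\ \|g_k\|^\rho\},\qquad \sum_k\|y_k\|^\rho\le C. \tag{2.1}$$

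*Proof.* The function $\psi(t)=-\hat s_k^T\nabla f(x_k+t\hat s_k)$ is nonnegative on $[0,\|s_k\|]$. There is a number $b$ with $|\psi(t)-\lambda_k-bt|\le Lt^{1+\nu}$. Let

$$l=\min\{\|s_k\|,\ (\lambda_k/8L)^{1/(1+\nu)}\}.$$

From $\psi(l)\ge0$ we get $bl\ge-9\lambda_k/8$. Therefore

$$\delta_k\ge\int_0^l\psi\ge\Big(1-\frac9{16}-\frac18\Big)\lambda_kl.$$

With Lemma 2.1 this gives the first inequality.

Put $G=\|g_k\|$ and $Y=\|y_k\|$. We claim

$$(Y/3)^\rho\le C\delta_k+\|g_{k+1}\|^\rho-\|g_k\|^\rho. \tag{2.2}$$

If $Y>3G$, this follows from $\|g_{k+1}\|\ge2Y/3$. Suppose $Y\le3G$. Since $G$ is bounded and $\rho\ge3$, we have $\sigma_k\ge cG^2Y\ge cG^{\rho-1}Y$, and so $\delta_k\ge cG^{\rho-1}Y$. Both $(Y/3)^\rho$ and $G^\rho-\|g_{k+1}\|^\rho$ are at most $\rho G^{\rho-1}Y$, which proves (2.2). Summing (2.2) gives the second inequality. ∎

**Theorem 2.1.** *Let $n=2$ and let the search be (F). For all choices of $Q_k,R_k,\phi_k$, we have $N(\varepsilon)\le C\varepsilon^{-\rho}$.*

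*Proof.* Suppose $\|g_k\|\ge\varepsilon$ for $k\le N+1$. We may assume $N\ge1/\varepsilon$. In the plane the two orthogonality relations in (1.6) imply

$$\frac{-g_{k+1}^T\tilde d_{k+1}}{\|\tilde d_{k+1}\|}=\frac{|\det(g_{k+1},y_k)|}{\|y_k\|}=\frac{\|g_{k+1}\|\lambda_k}{\|y_k\|}.$$

By the last relation in (1.6), the left side is at most $C\lambda_{k+1}$. Thus $\|y_k\|\ge c\varepsilon\lambda_k/\lambda_{k+1}$. Since $\lambda_1/\lambda_{N+1}\ge c\varepsilon^2\ge cN^{-2}$, the geometric mean of $\|y_1\|,\dots,\|y_N\|$ is at least $c\varepsilon$. Now (2.1) gives $N(c\varepsilon)^\rho\le C$. ∎

## 3. The Upper Bound in Any Dimension

Here $n\ge2$ and each $R_k$ is a multiple of the identity, while $Q_k$ and $\phi_k$ are arbitrary. For a positive definite $B$ and $g\ne0$ define

$$T(B,g)=\operatorname{tr}B-\frac{\|g\|^2}{g^TB^{-1}g},\qquad E(B,g)=(g^TB^{-1}g)\det B.$$

By the Sherman–Morrison formula, both quantities are unchanged when a nonnegative multiple of $gg^T$ is added to $B$. The compression of $B$ to $g^\perp$ has determinant $E/\|g\|^2$ and trace $\operatorname{tr}B-g^TBg/\|g\|^2\le T$. Hence

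$$T>0,\qquad E\le\|g\|^2T^{n-1}. \tag{3.1}$$

Let $T_k=T(B_k,g_k)$ and $E_k=E(B_k,g_k)$. The next inequality covers the whole class, including the modified DFP algorithm.

**Lemma 3.1.** *If $g_{k+1}\neq0$, then*

$$T_{k+1}+\frac34\,\frac{E_k}{E_{k+1}}\,\frac{\|g_{k+1}\|^2}{\sigma_k}\le T_k+\frac{\|y_k\|^2}{\sigma_k}. \tag{3.2}$$

*Proof.* Put $a=g_k^TH_kg_k$ and $b=g_{k+1}^TH_kg_{k+1}$. Since $B_ks_k=-\alpha_kg_k$ and $\sigma_k=\alpha_ka$, formula (1.3) becomes

$$\tilde B_{k+1}=\hat B+\frac{\phi_k}{a}g_{k+1}g_{k+1}^T,\qquad \hat B=B_k-\frac{g_kg_k^T}{a}+\frac{y_ky_k^T}{\sigma_k}.$$

The matrix $\hat B$ is the BFGS update. Its determinant is $a\det B_k/\sigma_k$, and its inverse formula with $g_{k+1}^Ts_k=0$ gives $g_{k+1}^T\hat B^{-1}g_{k+1}=b$. So the values of $T$ and $E$ at $(\tilde B_{k+1},g_{k+1})$ are

$$\tilde T=T_k+\frac{\|y_k\|^2}{\sigma_k}-\frac{\|g_{k+1}\|^2}{b},\qquad \tilde E=\frac{bE_k}{\sigma_k}. \tag{3.3}$$

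Let $u=g_{k+1}/\|g_{k+1}\|$. Then $H_{k+1}=\tilde H_{k+1}+puu^T$ with $p>0$. Put

$$\xi=u^T\tilde B_{k+1}u,\qquad \zeta=\frac1{u^T\tilde H_{k+1}u},\qquad m=\frac{1+p\xi}{1+p\zeta}.$$

We have $\xi\ge\zeta\ge\|g_{k+1}\|^2/b$ and $1\le m\le\xi/\zeta$. The rank one formulas give $E_{k+1}=\tilde E/m$. Since $\|\tilde B_{k+1}u\|\ge\xi$, they also give

$$\tilde T-T_{k+1}\ge\frac{p\xi^2}{1+p\xi}-\frac{p\zeta^2}{1+p\zeta}=(\xi-\zeta)\Big[1-\frac1{(1+p\xi)(1+p\zeta)}\Big]\ge\zeta\,\frac{(m-1)^2}{m}.$$

Combine this with (3.3), using $1+(m-1)^2/m\ge3m/4$ and $m/b=E_k/(E_{k+1}\sigma_k)$. ∎

**Theorem 3.1.** *Let the $R_k$ be scalar and let the search be (F). Suppose the problem belongs to $\mathcal F_\nu(L,\Delta)$ and $\{f\le f(x_1)\}$ has diameter at most $D$, where $D\ge2$. Then*

$$N(\varepsilon)\le C\varepsilon^{-\rho}\,\frac{\log(D/\varepsilon)}{1+(\rho-3)\log(1/\varepsilon)}. \tag{3.4}$$

*For $D\le\varepsilon^{-5}$ this is $O(\varepsilon^{-\rho})$ if $\nu<1$, and $O(\varepsilon^{-3}\log(1/\varepsilon))$ if $\nu=1$.*

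*Proof.* Suppose $\|g_k\|\ge\varepsilon$ for $k\le N+1$. The fraction in (3.4) is at least $\log2$, so we may assume $N\ge\varepsilon^{-\rho}$. Lemmas 2.1 and 2.2 and Hölder's inequality give

$$\sum_{k=1}^N\frac{\|y_k\|^2}{\sigma_k}\le\sum_{k=1}^N\frac{L\|y_k\|}{\lambda_k}\le C\varepsilon^{-2}N^{1-1/\rho}\le\frac{CN}{\varepsilon}.$$

Summing (3.2), we obtain

$$T_{N+1}\le\frac{CN}{\varepsilon},\qquad \frac1N\sum_{k=1}^N\frac{E_k}{E_{k+1}\sigma_k}\le C\varepsilon^{-3}.$$

By (3.1), $E_1\ge c\varepsilon^2$ and $N\ge1/\varepsilon$, we have $E_1/E_{N+1}\ge cN^{-2n}$. The inequality of the arithmetic and geometric means therefore gives $(\prod_{k\le N}\sigma_k)^{1/N}\ge c_1\varepsilon^3$, with a constant $0<c_1\le1$.

Put $\theta=c_1\varepsilon^\rho/e$. By (2.1), at most $C\varepsilon^{-\rho}$ indices $k\le N$ have $\sigma_k>\theta$. Moreover $\sigma_k\le CD$ for every $k$. Hence

$$N\Big[1+(\rho-3)\log\frac1\varepsilon\Big]\le\sum_{k=1}^N\log\frac{\sigma_k}{\theta}\le C\varepsilon^{-\rho}\log\frac D\varepsilon.\qquad ∎$$

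## 4. The Lower Bounds

The lower bounds hold for a wider class of corrections. Let $\omega$ be nondecreasing, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. An *$\omega$-method* is a descent method in $R^2$ with exact line search such that:

1. $d_1=-H_1g_1$, and $d_{k+1}$ is a function of $x_j,f(x_j),g_j$, $j\le k+1$.
2. The angle between $d_{k+1}$ and the descent direction orthogonal to $y_k$ is at most $\omega(\|g_{k+1}\|)$.

By a *deterministic rule* we mean a choice of $Q_k,R_k,\phi_k$ from the same past data. By (1.6), a planar modified Broyden algorithm with such a rule is an $\omega$-method with $\omega(t)=\max\{1,\pi r^2\}\,t$.

We first construct the points and gradients. Fix a sufficiently small absolute constant $\eta>0$. For small $\varepsilon$ put

$$A_j=\max\{\sqrt3(1-\eta)^{j-1},\ \omega(40\varepsilon)/\eta\},\qquad a_k=A_{\lceil k/2\rceil}.$$

Use orthonormal coordinates $x=(u,v)$ in which $(1,\sqrt3)$ is an eigenvector of $H_1$. The step $s_k$ will be $h_k(1,m_k)$ with $h_k>0$, and the gradients will be

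$$g_k=\gamma_k(-m_{k-1},1).$$

Put $\mu_k=-g_k^T(1,m_k)=\gamma_k(m_{k-1}-m_k)$.

**Lemma 4.1.** *Let the values $f(x_{k+1})$ be assigned by any rule depending on $f(x_k),\mu_k,h_k$. For small $\varepsilon$, one can choose $\gamma_k,h_k$ so that every direction $d_k$ of the $\omega$-method is a positive multiple of $(1,m_k)$, and*

$$\varepsilon\le\|g_k\|\le40\varepsilon,\quad |m_k|\le2,\quad |v_k|\le\sqrt3,\quad \tfrac12\le h_k\le9,\quad 0<\mu_k\le C\varepsilon a_k. \tag{4.1}$$

*For $i\ge k+2$, the distance from $x_i$ to the line through $x_k,x_{k+1}$ is at least $(i-k-1)a_k/41$.*

*Proof.* Start with $x_1=(0,-\sqrt3)$, $m_0=-1/\sqrt3$, $\gamma_1=-10\varepsilon$ and $\beta_0=1/3$. Then $m_1=\sqrt3$. For $j\ge1$ let $\beta_j=1/3$ if $|\gamma_{2j-1}|\le10\varepsilon$, and $\beta_j=1/8$ otherwise. Define the target slopes

$$\hat m_{2j-1}=(-1)^{j-1}A_j,\qquad \hat m_{2j}=(-1)^{j-1}\beta_jA_j.$$

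Choose the step lengths so that $v_{2j}=0$ and $v_{2j+1}=(-1)^{j-1}A_{j+1}$, and take

$$\gamma_{k+1}=\gamma_k\,\frac{\hat m_{k+1}-m_{k-1}}{\hat m_{k+1}-m_k}. \tag{4.2}$$

We prove by induction that $|m_k-\hat m_k|\le5\eta a_k$ and $5\varepsilon\le|\gamma_{2j-1}|\le16\varepsilon$. Up to a common sign and errors $O(\eta A_j)$, the triple $(m_{k-1},m_k,\hat m_{k+1})$ is $A_j(-\beta_{j-1},1,\beta_j)$ for $k=2j-1$, and $A_j(1,\beta_j,-1)$ for $k=2j$. Therefore

$$\frac{\gamma_{2j}}{\gamma_{2j-1}}=-\frac{\beta_{j-1}+\beta_j}{1-\beta_j}+O(\eta),\qquad \frac{\gamma_{2j+1}}{\gamma_{2j}}=\frac2{1+\beta_j}+O(\eta).$$

Up to $O(\eta)$, the absolute value of the product is $3/2$ or $33/32$ when $\beta_j=1/3$, and $176/189$ or $32/63$ when $\beta_j=1/8$. So the bounds on the odd $\gamma$'s are preserved. The first ratio has absolute value between $2/7$ and $1$, up to $O(\eta)$. Hence $\varepsilon\le|\gamma_{k+1}|\le17\varepsilon$ and $\|g_{k+1}\|\le40\varepsilon$.

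By (4.2),

$$g_{k+1}^T(1,\hat m_{k+1})=g_k^T(1,\hat m_{k+1})=\gamma_k(\hat m_{k+1}-m_{k-1}).$$

This number is negative, because $\mu_k>0$ and $\hat m_{k+1}-m_{k-1}$ has the sign of $m_k-m_{k-1}$. Thus $(1,\hat m_{k+1})$ is the descent direction orthogonal to $y_k$. The method changes its angle by at most $\omega(40\varepsilon)$, so $|m_{k+1}-\hat m_{k+1}|\le5\omega(40\varepsilon)\le5\eta a_{k+1}$. The induction is complete. We also have $h_{2j-1}=1+O(\eta)$ and $h_{2j}=1/\beta_j+O(\eta)$, and (4.1) follows.

For the last assertion let $j$ be odd, the other case being symmetric. The line of step $2j$ has slope at least $A_j/9$, and no later point is higher than $x_{2j+1}$. The line of step $2j-1$ meets that line at $x_{2j}$, and its slope is larger by at least $A_j/2$. So for $k=2j-1$ or $2j$, the point $x_i$ lies below line $k$ by at least

$$A_j(u_i-u_{k+1})/9\ge(i-k-1)A_j/18.$$

Dividing by $\sqrt{1+m_k^2}\le\sqrt5$ gives the result. ∎

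**Theorem 4.1.** *Let $0\le\nu\le1$ and $L,\Delta>0$. Put $\tau=\rho/2$ for (F) and $\tau=2$ for (G). For every $\omega$-method and all small $\varepsilon$, there is a $C^\infty$ problem in $\mathcal F_\nu(L,\Delta)$ with*

$$N(\varepsilon)\ge K:=\big\lfloor c\,[\varepsilon\,\omega(40\varepsilon)]^{-\tau}\big\rfloor. \tag{4.3}$$

*Its initial level set has diameter $O(K)$.*

*Proof.* Let $\chi\in C^\infty(R)$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and decrease strictly in between.

*The search (F).* Put $l_k=\mu_k^{1/(1+\nu)}<1/2$. Let $\Phi$ be continuous, vanish for $u\le0$, and satisfy

$$\Phi'(u_k+t)=-\mu_k\big[(1-l_k)\chi(t/l_k)+l_k\chi(t/h_k)\big],\qquad 0<t<h_k.$$

Apply Lemma 4.1 with $f(x_k)=\Phi(u_k)$. Then $\delta_k\le10\mu_kl_k=10\mu_k^\tau$.

Let $v=V(u)$ be the polygon through the points $x_k$, continued to the left with slope $m_0$. Choose a smooth $\Gamma$ equal to $\gamma_k$ for $|u-u_k|\le1/8$, such that $\Gamma$ and its first three derivatives are $O(\varepsilon)$. Define

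$$F(u,v)=\Phi(u)+\Gamma(u)\,(v-V(u)).$$

At $u_k$, both $\Phi'$ and $\gamma_kV'$ jump by $-\mu_k$, and all higher one-sided derivatives of $\Phi$ and $V$ vanish. So $F\in C^\infty$ and $\nabla F(x_k)=g_k$. On $(u_k,u_{k+1})$ we have $|\Phi''|\le Cl_k^\nu$ and $|\Phi'''|\le Cl_k^{\nu-1}$. Hence $\Phi''$, extended by zero at the nodes, is bounded and $\nu$-Hölder with absolute constants.

Along step $k$ we have $F=\Phi$, which decreases strictly. Just beyond $x_{k+1}$ on the same line, the derivative of $F$ with respect to $u$ is $\Phi'+\mu_{k+1}>0$. Thus $x_{k+1}$ is the first local minimizer.

Finally, multiply $F$ by a cutoff with values in $[0,1]$ and bounded derivatives, equal to $1$ on $\Omega=[-1,u_K+1]\times[-2,2]$ and vanishing outside $[-2,u_K+2]\times[-3,3]$.

*The search (G).* Apply Lemma 4.1 with the values $f_1=0$ and $f_{k+1}=f_k-\mu_k^2$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $\|x\|\le1/5$. Put

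$$\psi_k(x)=f_k+g_k^T(x-x_k)+\tfrac12\|x-x_k\|^2,\qquad F(x)=1+\sum_{k\le K}\theta(x-x_k)(\psi_k(x)-1).$$

The supports are disjoint, and the $k$th search ray misses those with index less than $k$. On this ray,

$$\psi_k\ge f_k-\mu_k^2/2>f_{k+1},\qquad \psi_{k+1}=f_{k+1}+\tfrac12\|x-x_{k+1}\|^2.$$

For $i\ge k+2$, a point of the ray has $t=\|x-x_i\|\ge(i-k-1)a_k/41\ge160\varepsilon$. Since $f_{k+1}-f_i\le C(i-k-1)\varepsilon^2a_k^2$, we get $\psi_i\ge f_i+t^2/4>f_{k+1}$. So for $k<K$, the point $x_{k+1}$ is the unique global minimizer on the ray.

*Completion.* In both cases add to $F$ the nonnegative function

$$Z(-1-u)+Z(u-u_K-1)+Z(v-2)+Z(-v-2),\qquad Z(t)=\int_0^t(1-\chi).$$

It vanishes on $\Omega$, so the first $K$ iterates are unchanged. The resulting $f$ has bounded level sets, and

$$f(x_1)-\min f\le C\varepsilon+C\sum_{k\le K+4}(\varepsilon a_k)^\tau\le C\varepsilon+CK[\varepsilon\,\omega(40\varepsilon)]^\tau.$$

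Given $\Delta_0\le1$, this is at most $\Delta_0$ if $c$ in (4.3) and $\varepsilon$ are small. The problem then lies in $\mathcal F_\nu(L_0,\Delta_0)$ for an absolute $L_0$, and its initial level set has diameter $O(K)$.

To obtain the given $L$ and $\Delta$, put $S=\max\{1,L_0/L\}$ and $\Delta_0=\min\{1,\Delta/S\}$. An $\omega$-method applied to $Sf(x/S)$, read in the variable $x/S$, is an $\omega$-method applied to $f$. Construct $f$ for the latter method and use $Sf(x/S)$. ∎

**Theorem 4.2.** *Consider a modified Broyden algorithm with any $H_1$ and any deterministic rule. Assume either that $n=2$, or that $n>2$ and the $R_k$ are scalar. For small $\varepsilon$ there are problems in $\mathcal F_\nu(L,\Delta)$, with initial level set of diameter at most $\varepsilon^{-5}$, on which*

$$N(\varepsilon)\ge c\varepsilon^{-\rho}\ \text{ under (F)},\qquad N(\varepsilon)\ge c\varepsilon^{-4}\ \text{ under (G)}.$$

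*Proof.* For $n=2$ apply Theorem 4.1 with linear $\omega$. For $n>2$ place that example in a plane spanned by two eigenvectors of $H_1$, and add $L\|x^\perp\|^2/2$, where $x^\perp$ is the component normal to the plane. By (1.3) and (1.4), every $H_k$ maps the plane to itself. The iterates therefore stay in it and follow an $\omega$-method. ∎

Together with Lemma 2.1 and Theorems 2.1 and 3.1, this proves the worst-case orders stated in the abstract.

## 5. Some Results for Steps in Invariant Planes

The functions of Section 4 depend on $\varepsilon$, and their level sets grow as $\varepsilon\to0$. To obtain a single function we must fold the path into a bounded set. In this section and the next, $Q_k=\bar qI$ and $R_k=\bar rI$ are constant, and $c_0=\bar q\bar r$.

We again prescribe data first. At each step we choose a length $\|s_k\|>0$ and a vector $g_{k+1}\ne0$ orthogonal to $d_k$, and then apply (1.3) and (1.4). Call $x_k$ *aligned* if $g_k$ is an eigenvector of $H_k$, that is, if $\hat s_k=-g_k/\|g_k\|$.

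**Lemma 5.1.** *Let $P$ be a two-dimensional subspace containing $g_k$ and $g_{k+1}$, with $H_kP=P$. Then $H_{k+1}P=P$, and $H_{k+1}=H_k$ on $P^\perp$. Identify $P$ with the complex plane, and suppose*

$$c_0g_k=-i\gamma_ke^{-it_k}\hat s_k,\qquad c_0g_{k+1}=-i\gamma_{k+1}\hat s_k,\qquad \gamma_kt_k>0,\quad |t_k|\le\pi/2. \tag{5.1}$$

*Then, independently of $\phi_k$ and of the step length, $\hat s_{k+1}=e^{it_{k+1}}\hat s_k$, where*

$$t_{k+1}=\arg\Big(\frac z{|z|}+i\gamma_{k+1}\Big),\qquad z=1-\frac{\gamma_k}{\gamma_{k+1}}e^{-it_k}. \tag{5.2}$$

*Proof.* All vectors in the corrections (1.3) and (1.4) lie in $P$, which gives the first assertion. Take $\hat s_k=1$. Then $c_0y_k=-i\gamma_{k+1}z$, and the real inner product of $c_0g_{k+1}$ with $z$ is $-\gamma_k\sin t_k<0$. By (1.6), $\tilde d_{k+1}$ is a positive multiple of $z$ and $d_{k+1}=\|\tilde d_{k+1}\|(z/|z|+i\gamma_{k+1})$. ∎

Note that $\gamma_{k+1}t_{k+1}>0$, so the lemma can be repeated as long as $\operatorname{Re}z\ge0$. At an aligned point, (5.1) holds with either sign of $t_k=\pm\pi/2$.

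If $|t_k|<\pi/2$, the choice $\gamma_{k+1}=\gamma_k\cos t_k$ gives $z=i\tan t_k$ and $|t_{k+1}|=\pi/2$. We call this choice a *reset*. After a reset $x_{k+1}$ is aligned, so $\hat s_k$ is also an eigenvector of $H_{k+1}$. Resets allow us to pass from one plane to another.

**Lemma 5.2.** *Let $x_0$ be aligned with $c_0\|g_0\|=\gamma$ small, and let $w$ be a unit eigenvector of $H_0$ orthogonal to $\hat s_0$. One can take three steps of arbitrary lengths in the directions*

$$\hat s_0,\qquad \hat s_0\cos t+w\sin t,\qquad w,$$

*where $t=\pi/4+o(1)$ as $\gamma\to0$, with gradient norms $\asymp\gamma$. The point $x_3$ is aligned, $\hat s_3=-\hat s_0$, and $c_0\|g_3\|=(1+o(1))\gamma$. The vector $w$ is an eigenvector of $H_3$, and $H_3=H_0$ on $\{\hat s_0,w\}^\perp$.*

*Proof.* Take $\hat s_0=1$, $w=i$, $t_0=\pi/2$ and $\gamma_0=\gamma_1=\gamma$. By (5.2), $t_1=\pi/4+o(1)$. The function $\arg(1-be^{-i\pi/4})$ increases strictly with $b>0$ and equals $\pi/4$ at $b=1/\sqrt2$. By the intermediate value theorem, some $\gamma_2=(\sqrt2+o(1))\gamma$ gives exactly $t_2=\pi/2-t_1$. Finish with a reset. ∎

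In the next lemma, $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ and $c_0\|g_0\|/\varepsilon\to1$. The component of $x$ in $P$ is written $x^P$.

**Lemma 5.3.** *Fix $C_*\ge1$. Let $x_0$ be aligned, with $g_0\in P$, $H_0P=P$ and $|x_0^P|\le3$. If $\varepsilon$ is small and $c_0\|g_0\|/\varepsilon$ is near $1$, there is a continuation $x_0,\dots,x_m$ in $x_0+P$, with turning angles at most $\pi/2$, such that:*

*(i) $m\asymp\varepsilon^{-2}$, $\|s_k\|\asymp\|g_k\|\asymp\varepsilon$, and $\sum_{k<m}\lambda_k^2\le C\varepsilon^2$.*

*(ii) $x_m$ is aligned, $c_0\|g_m\|=(1+O(\varepsilon^2))\varepsilon$, and $|x_m^P|\le2+o(1)$.*

*(iii) Append two edges in the direction $\hat s_m$, with lengths in $[\varepsilon/C_*,C_*\varepsilon]$. Any two points of the resulting polygon with a whole edge between them are at least $c\varepsilon$ apart.*

*Proof.* Take $t_0=-\pi/2$ and $\gamma_0=-c_0\|g_0\|$. For $k\ge1$ let $\gamma_k$ repeat the values $\varepsilon,2\varepsilon,-\varepsilon$. Then $t_1=\pi/4+o(1)$.

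Without the term $i\gamma_{k+1}$ in (5.2), the successive maps of $|t_k|$ would be

$$t\mapsto\arg(2-e^{-it}),\qquad t\mapsto\arg(1+2e^{it}),\qquad t\mapsto t/2.$$

They map $[0,\pi/2]$ into $[0,\pi/2)$ and vanish at $0$. Their Lipschitz constants are at most $1,\ 4/5,\ 1/2$, and their derivatives at $0$ are $1,\ 2/3,\ 1/2$. The omitted term follows each of them by $t\mapsto\arg(e^{it}+i|\gamma_{k+1}|)$, a nonexpansive map of $[0,\pi/2]$ into itself.

One period is therefore a contraction with constant $2/5$, and it maps $0$ to $O(\varepsilon)$. So there is a solution $t_k^*=O(\varepsilon)$ of period three, and

$$|t_k-t_k^*|\le(\pi/4+o(1))\,(2/5)^{\lfloor(k-1)/3\rfloor}. \tag{5.3}$$

Up to $O(\varepsilon^2)$, this solution satisfies $t_2^*=t_1^*+2\varepsilon$, $|t_3^*|=2t_2^*/3+\varepsilon$ and $t_1^*=|t_3^*|/2+\varepsilon$. Hence

$$(t_1^*,t_2^*,t_3^*)=\Big(\frac{13}4,\frac{21}4,-\frac92\Big)\varepsilon+O(\varepsilon^2),\qquad \kappa:=\frac{t_1^*+t_2^*+t_3^*}3=\frac43\varepsilon+O(\varepsilon^2).$$

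The mean turning angle $\kappa$ is positive, so the path can be made into a spiral. By (5.3), $\hat s_k=p_ke^{ik\kappa}+O(2^{-k/3})$, where $p_k$ has period three, $|p_k|=1$ and $p_k=p_0+O(\varepsilon)$.

Let $M$ be a constant chosen below. Take $\|s_k\|=\kappa e^{M\kappa^2k}$ and put $\Lambda=M\kappa^2+i\kappa$. As long as $e^{M\kappa^2k}\le3$, summing geometric series gives

$$x_k^P=x_*+\beta e^{k\Lambda}+O(\varepsilon),\qquad \beta=\frac{\kappa(p_0+p_1e^\Lambda+p_2e^{2\Lambda})}{e^{3\Lambda}-1},\quad x_*=x_0^P-\beta. \tag{5.4}$$

Here $|\beta|=1+o(1)$. The constant in $O(\varepsilon)$ does not depend on $M$ once $\varepsilon$ is small.

Let $m\equiv1\pmod3$ be the first such index for which $e^{M\kappa^2m}\ge2$ and $\beta e^{m\Lambda}$ makes an angle at most $3\kappa$ with $-x_*$. If $x_*=0$, omit the second condition. Replace $\gamma_m$ by the reset value $-\varepsilon\cos t_{m-1}$. Then $e^{M\kappa^2m}=2+o(1)$ and $m\asymp\varepsilon^{-2}$. Since $|x_*|\le4+o(1)$,

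$$|x_m^P|=\big||x_*|-2\big|+o(1)\le2+o(1).$$

By (5.3), $t_{m-1}=O(\varepsilon)$ and $\lambda_k=|\gamma_k\sin t_k|/c_0\le C\varepsilon(\varepsilon+2^{-k/3})$ for $k<m$. This proves (i) and (ii).

For (iii), every point of edge $k$, including the appended edges, lies within $C_1\varepsilon$ of $x_*+\beta e^{k\Lambda}$, where $C_1$ depends only on $C_*$. Consider edges $k\le l$.

Suppose $l-k\ge M$. Then $|e^{(l-k)\Lambda}-1|$ is at least $2M\kappa/\pi$ if $(l-k)\kappa\le\pi$, and at least $\pi M\kappa$ otherwise. The reference points are thus at least $M\varepsilon/2$ apart. Fixing $M>4C_1+2$ separates the two edges by $\varepsilon$.

Suppose $l-k<M$. If the reset does not occur between these edges, (5.3) bounds the sum of the positive turns by $2\cdot\frac\pi4\cdot\frac53+o(1)=\frac{5\pi}6+o(1)$. It bounds the absolute sum of the negative turns by half as much. If the reset occurs between them, all the other turns are $O(\varepsilon)$. In either case the directions lie in a sector of opening $5\pi/6+o(1)$. Projection on its bisector proves (iii). ∎

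## 6. The Slowest Convergence for a Fixed Objective Function

We use two published results.

**Assouad's embedding** ([1], Section 4). There is a map $\Theta:[0,1]\to R^3$ with $\|\Theta(s)-\Theta(t)\|\asymp|s-t|^{1/2}$.

**Whitney's extension theorem** (see [15], Chapter VI). Let $F$ and $G$ be bounded scalar and vector functions on a set $X\subset R^n$. Suppose that for all $x,x'\in X$,

$$\|G(x)-G(x')\|\le C\|x-x'\|,\qquad |F(x')-F(x)-G(x)^T(x'-x)|\le C\|x-x'\|^2. \tag{6.1}$$

Then some $f$ with Lipschitz gradient on $R^n$ has $f=F$ and $\nabla f=G$ on $X$. The set need not be closed, since the data extend to its closure by continuity.

**Lemma 6.1.** *Let $\varepsilon_j$ be positive and nonincreasing, with $\sum\varepsilon_j^2\le1$ and all ratios $\varepsilon_{j+1}/\varepsilon_j$ sufficiently near $1$. There is a bounded polygon in $R^3$ whose edges $I_j=[w_j,w_{j+1}]$ are parallel to the three axes in cyclic order, have lengths $\asymp\varepsilon_j$, and satisfy*

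$$\operatorname{dist}(I_i,I_j)^2\ge c\sum_{l=i}^j\varepsilon_l^2\qquad(j\ge i+2). \tag{6.2}$$

*The constants are absolute.*

*Proof.* Put $\Theta_j=\Theta(\sum_{l\ge j}\varepsilon_l^2)$ and $w_1=\Theta_1$, and let $J$ be a large integer. Obtain $w_{j+1}$ from $w_j$ by changing coordinate $j$ modulo $3$. Choose its new value within $\varepsilon_j$ of the same coordinate of $\Theta_j$, and at least $\varepsilon_j/(2J)$ away from its values at the preceding $J$ vertices. This is possible because the excluded intervals have total length at most $\varepsilon_j$.

Then $I_j$ lies within $C_2\varepsilon_j$ of $\Theta_j$, with $C_2$ independent of $J$. Its length is between $\varepsilon_j/(2J)$ and $2C_2\varepsilon_j$. We require the ratios to be so near $1$ that $\varepsilon_{i+J}\ge\varepsilon_i/2$.

If $j-i\ge J$, then $S=\sum_{l=i}^{j-1}\varepsilon_l^2\ge J\varepsilon_i^2/4$ and $\operatorname{dist}(I_i,I_j)\ge c\sqrt S-2C_2\varepsilon_i$. This gives (6.2) for a large fixed $J$.

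If $2\le j-i<J$, some coordinate is constant on each of $I_i$ and $I_j$ and is changed between them. Its two values differ by at least $\varepsilon_j/(2J)$, which again gives (6.2). ∎

**Theorem 6.1.** *Let $n\ge5$, let $Q_k=\bar qI$ and $R_k=\bar rI$, let $H_1$ be any positive definite matrix, and let the search be (F). For a positive nonincreasing sequence $\{b_k\}$ the following are equivalent:*

*(a) $\sum b_k^4<\infty$.*

*(b) There are a function with Lipschitz gradient and bounded level sets, a starting point, and $c>0$ such that $\|g_k\|\ge cb_k$ for all $k$.*

*When (a) holds, one function and one starting point serve for all choices of $\phi_k\in[0,1]$.*

*Proof.* Lemma 2.1 shows that (b) implies (a). Assume (a). It suffices to work in the span of five orthogonal eigenvectors of $H_1$, because the squares of the other coordinates can be added to $f$.

*Step 1. The scales.* Replace $b_k$ by $\max\{b_k,k^{-1/3}\}$, and define

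$$\bar b_k^4=\frac2{k(k+1)}\sum_{i\le k}ib_i^4.$$

The sequence $\bar b_k$ is nonincreasing, $\bar b_k\ge b_k$, and $\sum\bar b_k^4=2\sum b_k^4$. Also

$$\bar b_l\ge\bar b_k\sqrt{k/l}\qquad(l\ge k). \tag{6.3}$$

Choose a large $k_1$, and put $\varepsilon_j=\bar b_{k_j}$ and $k_{j+1}=k_j+\lceil\varepsilon_j^{-2}\rceil$. Since $\varepsilon_j^{-2}\le k_j^{2/3}$, (6.3) shows that $\varepsilon_{j+1}/\varepsilon_j\to1$ uniformly in $j$ as $k_1\to\infty$. Moreover $\sum\varepsilon_j^2\le2\sum_{k\ge k_1}\bar b_k^4\to0$. So for large $k_1$ the smallness conditions of the preceding lemmas all hold.

*Step 2. The path.* Write $R^5=P\oplus W$, where $P$ is spanned by two of the eigenvectors and the other three are the axes of $W$. Place the polygon of Lemma 6.1 in $W$. Start at $x_1=w_1$, with $g_1\in P$ an eigenvector of $H_1$ of norm $\varepsilon_1/c_0$.

Stage $j$ begins at an aligned point of $w_j+P$ with $|x^P|\le3$. Its gradient lies in $P$ and has norm near $\varepsilon_j/c_0$, and the axes of $W$ are eigenvectors of the current matrix.

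The stage consists of the spiral of Lemma 5.3 with $\varepsilon=\varepsilon_j$, followed by the three steps of Lemma 5.2 with $w$ pointing along $I_j$. The first of these three steps has length $\varepsilon_j$. Each of the other two advances the $W$-component through half of $I_j$. The projections on $P$ of the first two are the appended edges of Lemma 5.3(iii), with an absolute $C_*$. The two lemmas show that the starting conditions hold again for stage $j+1$.

We obtain a bounded polygon $X$ and gradients $g_k$, all independent of the $\phi_k$. Its turning angles are at most $\pi/2$. Stage $j$ has $\asymp\varepsilon_j^{-2}$ steps, and within it

$$\|s_k\|\asymp\|g_k\|\asymp\varepsilon_j,\qquad \sum\lambda_k^2\le C\varepsilon_j^2. \tag{6.4}$$

We claim that points $x,x'$ on distinct nonadjacent steps, in stages $i\le j$, satisfy

$$\|x-x'\|^2\ge c\sum_{l=i}^j\varepsilon_l^2. \tag{6.5}$$

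For $j\ge i+2$ this is (6.2). For $j\le i+1$, the projections of the two steps on $W$ are vertices or half edges of $I_i\cup I_{i+1}$. If they are disjoint, they are at least $c\varepsilon_i$ apart. If they meet, they contain a common vertex $w_l$, because the two halves of one edge belong to adjacent steps. Each step is then either the last step of stage $l-1$ or a step of stage $l$ other than its last. The former projects on $P$ to the initial point of spiral $l$. So Lemma 5.3(iii) separates the projections on $P$, and (6.5) follows.

*Step 3. The function.* At $x=x_k+t\hat s_k$, $0\le t\le h=\|s_k\|$, define

$$G(x)=\Big(1-\frac th\Big)\big[g_k+\lambda_k(1-e^{-t/\lambda_k})\hat s_k\big]+\frac th\,g_{k+1}.$$

Let $F$ be the line integral of $G$ along $X$ from $x_1$. Then $G(x_k)=g_k$. By (6.4), $G$ is uniformly Lipschitz in arc length, and $\|G\|\le C\varepsilon_j$ in stage $j$. The derivative of $F$ along step $k$ is

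$$-\lambda_k(1-t/h)e^{-t/\lambda_k}<0\qquad(0\le t<h). \tag{6.6}$$

Thus $F$ falls by at most $\lambda_k^2$ on step $k$, and by at most $C\varepsilon_j^2$ in stage $j$.

For points on the same or adjacent steps, the arc length between them is at most $\sqrt2\|x-x'\|$, and (6.1) follows by integration. For all other pairs it follows from (6.5) and the bounds just obtained. Whitney's theorem gives an extension $f$. Let $L'$ be a Lipschitz constant of its gradient.

By (6.6), $x_{k+1}$ is the first stationary point on the $k$th ray. To make it a strict local minimizer, add to $f$, for each $k\ge2$,

$$L'\,\big(\max\{0,\hat s_{k-1}^T(x-x_k)\}\big)^2\,\theta\big((x-x_k)/r_k\big),$$

where $\theta$ is the cutoff of Section 4, taken in $R^5$. By (6.5) we can choose the radii $r_k$ so small that the supports are disjoint and each meets $X$ only in the two steps at its centre. The added terms have uniformly Lipschitz gradients, so their sum has a Lipschitz gradient.

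The term at $x_k$ and its gradient vanish on the incoming step. On the outgoing step it changes the derivative by $O(r_k)$, and only near $x_k$, so the derivative stays negative if $r_k$ is small. For small $t>0$ we now have

$$f(x_k+t\hat s_{k-1})\ge f(x_k)+L't^2/2.$$

Hence the search (F) produces exactly the prescribed points. Finally, use a cutoff to replace $f$ by $\|x\|^2$ outside a large ball. This makes all level sets bounded and keeps the gradient Lipschitz.

*Step 4. The rate.* Stage $l$ has at least $c(k_{l+1}-k_l)$ steps. So an index $k$ in stage $j$ satisfies $k_j\le k_1+k/c\le C_3k$ for a fixed integer $C_3$. By (6.4) and (6.3),

$$\|g_k\|\ge c\bar b_{k_j}\ge c\bar b_{C_3k}\ge cC_3^{-1/2}b_k.\qquad ∎$$

## 7. The Discussion

Taking $b_k=k^{-1/4}/\log(k+1)$ in Theorem 6.1 gives one function with $\sum\|g_k\|^p=\infty$ for every $p<4$. After a translation and the addition of a constant, it satisfies all the assumptions of the global convergence theorem of Pu and Tian. Steepest descent with exact line search has $\sum\|g_k\|^2<\infty$ on the same function.

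Theorem 4.1 shows that the loss is not caused by the particular formula (1.4). In the plane, with Lipschitz gradients and exact line search, no deterministic correction of the Broyden direction through an angle that tends to zero with $\|g_k\|$ recovers the bound $O(\varepsilon^{-2})$.

Several cases are not settled here:

- whether the logarithm in Theorem 3.1 is needed for $\nu=1$ and $n\ge3$;
- the exact orders for general nonscalar $R_k$ when $n\ge3$;
- the exact order under (F) when derivatives beyond the Hessian are Lipschitz;
- whether Theorem 6.1 holds for $n=2,3,4$.
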